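# The Sphere is Asymptotically the Easiest Function for the $(\mu/\mu_w,\lambda)$-ES, and the Population Size at which this Fails

Claude

*Autonomous unpublished manuscript*

**Abstract:** Without recombination, an isotropic Evolution Strategy (ES) cannot converge faster on any function than it does on the sphere with the optimal scale-invariant step-size. With recombination, the corresponding bound has been available only for spherical functions. We bound the almost sure convergence speed of the $(\mu/\mu_w,\lambda)$-ES on every measurable function and for every step-size rule, including rules that know the optimum. As the dimension $d$ grows, the bound is asymptotically equal to the optimal speed on the sphere, uniformly over positive non-increasing weights with $\mu\le\lambda/2$ and over $\lambda\le\exp(d^{1/20})$. Some restriction on $\lambda$ is necessary. For intermediate recombination of the better half of the offspring, the sphere is asymptotically the easiest function if and only if $\ln\lambda=o(\sqrt d)$. The proofs bound the differential entropy that the parent can lose in one iteration.

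**Key-words:** Evolution Strategies, Log-linear Convergence, Weighted Recombination, Lower Bounds, Parallelization, Entropy

## 1 Introduction

Evolution Strategies minimize a function $f:\mathbb R^d\to\mathbb R$ by ranking Gaussian samples. The $(\mu/\mu_w,\lambda)$-ES draws $\lambda$ offspring around a parent and moves to a weighted mean of the $\mu$ best. Since the offspring can be evaluated simultaneously, one wants to know how much speed a large $\lambda$ can buy, and with which weights.

These questions are usually studied on the sphere. For the $(1,\lambda)$-ES and the $(1+1)$-ES, a theorem justifies this choice: no function and no step-size rule give faster convergence than the sphere with a step-size optimally proportional to the distance to the optimum [2, 9]. Jebalia and Auger [8] invoke this fact when they choose spherical functions for their study of large populations. They prove that the scale-invariant rule remains optimal with recombination, but only on spherical functions. The account in [1] records the same restriction. The argument of [2, 9] rests on the observation that the sphere selects the offspring closest to the optimum. It fails for $\mu>1$, because the $\mu$ closest points need not have the closest mean.

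The restriction matters most for large populations. Beyer's approximate progress rate on the sphere [3], in the form of [12, Eq. (8)], is

$$\frac{c\,s}{\sqrt{1+s^2/(2d)}}-\frac{s^2}{2\mu},\tag{1}$$

where $s$ is the normalized step-size and $c$ is the progress coefficient. It predicts that the linear speed-up ends at $\mu\approx\sqrt d$. In its derivation, this saturation comes from the curvature of the level sets, so one could expect other functions to escape it.

The known general bounds leave this possibility open. They count outcomes of comparisons [16] or use the VC-dimension of the sublevel sets [6], and they allow a linear speed-up until $\lambda\approx d$. They also concern the worst function in a family and rules that see only comparisons. Other analyses of recombination treat quadratic functions [1], a single generation [10], or the existence of a linear rate [17].

We prove that in high dimension no function escapes: **the maximum of (1) is asymptotically a speed limit on every objective function** (Theorem 1). We also prove that the exact statement of [2, 9] is false with recombination in every dimension $d\ge2$. For $\mu=\lambda/2$ and equal weights, we locate the population size at which it fails asymptotically (Theorem 3 and Corollary 1).

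Section 2 defines the algorithm and the two speeds to be compared. Section 3 presents the entropy method. Section 4 derives the bounds for arbitrary functions, and Section 5 treats very large populations. Complete proofs are in the appendix.

**Preliminary Notations.** The Euclidean norm is $|\cdot|$, the $L^k$ norm is $\|\cdot\|_k$, and $\mathcal B(x,r)$ is a closed ball. The letters $N,G$ denote standard Gaussian vectors in $\mathbb R^d$. Differential entropy is $h$, Fisher information is $J$, and relative entropy is $\mathrm{KL}$. We set
$$L=\ln(e\lambda d).$$
The letter $C$ denotes positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

## 2 Mathematical Formulation of the Isotropic $(\mu/\mu_w,\lambda)$-ES on an Arbitrary Function

Throughout, $d\ge2$ and $1\le\mu\le\lambda/2$. The weights satisfy $w_1\ge\dots\ge w_\mu>0$ and $\sum_iw_i=1$, and we put $w_i=0$ for $i>\mu$.

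An *objective function* is any Borel function $f$. We write the proofs for functions with Lebesgue-null level sets. Uniform tie-breaking is covered by giving each offspring an independent uniform mark and ranking lexicographically. Sublevel sets then lie in $\mathbb R^d\times[0,1]$, their indicators are averaged over the mark, and the proofs are otherwise unchanged.

Let $(\mathcal F_n)$ be a filtration with $X_0$ measurable for $\mathcal F_0$. Let $N_n^1,\dots,N_n^\lambda$ be independent standard Gaussian vectors, measurable for $\mathcal F_{n+1}$ and independent of $\mathcal F_n$. A *step-size rule* is any adapted positive process $(\sigma_n)$. It may depend on $f$ and on its optimum. The algorithm is

$$X_{n+1}=X_n+\sigma_n\sum_{i=1}^{\mu}w_iN_n^{i:\lambda},\tag{2}$$

where $i{:}\lambda$ indexes the $i$-th smallest of the values $f(X_n+\sigma_nN_n^j)$. Given $(X_n,\sigma_n)=(x,\sigma)$, denote the sum in (2) by $M(x,\sigma)$ and its expectation by $b(x,\sigma)$.

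For $f=|\cdot|$, let $V(\sigma)=E\ln|e_1+\sigma M(e_1,\sigma)|$, where $e_1=(1,0,\dots,0)$. By [8, Theorem 2], the rule $\sigma_n=\sigma|X_n|$ gives $\frac1n\ln|X_n|\to V(\sigma)$ almost surely.

**Definition 1.** *The optimal speed on the sphere is $R_{\rm sph}=-\inf_{\sigma\ge0} V(\sigma)$. The optimal speed over all functions, $R_{\rm all}$, is the infimum of the $\rho\ge0$ such that, for every $f$, every $x^*\in\mathbb R^d$, every $X_0$ and every step-size rule,*
$$\liminf_{n\to\infty}\tfrac1n\ln|X_n-x^*|\ge-\rho\quad\text{almost surely.}$$

Thus $R_{\rm sph}\le R_{\rm all}$. Let $\mathcal N^{i:\lambda}$ be the increasing order statistics of $\lambda$ standard normal variables, and define

$$a^2=\frac1{\mu_w}=\sum_iw_i^2,\qquad c_w=-\sum_iw_iE\mathcal N^{i:\lambda},$$

$$\psi(s)=\frac{s}{\sqrt{1+s^2/(2d)}},\qquad \varphi^*=\max_{s\ge0}\Big(c_w\psi(s)-\frac{s^2}{2\mu_w}\Big).$$

Finally, $c(p)$ is the mean of a standard normal variable conditioned on its upper tail of probability $p$. In particular $c(p)\le\sqrt{2\ln(1/p)}$ and $c(1/2)=\sqrt{2/\pi}$.

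## 3 Entropy Loss in One Iteration

From a given parent, a linear function can produce much more progress towards $x^*$ than the sphere does. A bound on one-step progress therefore cannot give our result. However, the parent is random, and one function has to serve all its possible positions. Entropy measures this constraint.

Write $D(\xi)=\mathrm{KL}(\xi\,\|\,\mathcal N(0,a^2I_d))$. Write $D(\xi\mid X)$ for the same quantity computed from the conditional law given $X$ and then averaged.

**Proposition 1.** *There is an absolute constant $C_0$ such that $D\big(M(x,\sigma)-b(x,\sigma)\big)\le C_0L$ for all $f,x,\sigma$.*

**Definition 2.** *A number $K\ge0$ is an entropy bound if*
$$h\big(X+\sigma b(X,\sigma)+\sigma\xi\big)\ge h(X)-K$$
*for every $f$, every constant $\sigma>0$, and all square-integrable $X,\xi$ with $h(X)>-\infty$ and $D(\xi\mid X)\le C_0L+1$.*

**Proposition 2.** *The following numbers are entropy bounds:*

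*(i) $c_w\sqrt{2d}+CL^7$;*

*(ii) $c(\mu/\lambda)\sqrt{2d}+CL$, if the weights are equal;*

*(iii) $\varphi^*+C\big(L^7+Ld^{1/4}+L^{3/2}\sqrt{ad}\big)$, if $a\le1/6$.*

**Proposition 3.** *If $K$ is an entropy bound, then $dR_{\rm all}\le K+CL$.*

Proofs: see the appendix.

**Summary of the proofs.** By Proposition 1, an iteration is a deterministic map followed by nearly Gaussian noise. The map need not be injective, but we show that its fibres have small metric entropy. The entropy it destroys is then essentially $-\sigma E\operatorname{div}b$. Integration by parts bounds this by about $c_w\psi(s)$, where $s^2/\sigma^2$ is the Fisher information of a smoothed parent. The noise restores about $s^2/(2\mu_w)$. This is how (1) arises with no sphere in sight. For Proposition 3, we show that revealing the step-size to sufficient accuracy costs $O(L)$ entropy per iteration.

## 4 Optimality of Spherical Functions in High Dimension

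**Theorem 1 (The Sphere is Asymptotically the Easiest Function).** *There are absolute constants $C,d_0$ such that, for $d\ge d_0$, $\ln\lambda\le d^{1/20}$ and all weights as in Section 2,*
$$(1-\varepsilon)\,\frac{\varphi^*}{d}\ \le\ R_{\rm sph}\ \le\ R_{\rm all}\ \le\ (1+\varepsilon)\,\frac{\varphi^*}{d},\qquad \varepsilon=CL^{3/2}d^{-1/13}.$$
*In particular, $R_{\rm all}/R_{\rm sph}\to1$ as $d\to\infty$, uniformly over these $\lambda$ and weights.*

Proof: see the appendix.

**Summary of the proof.** For $\mu_w>d^{6/13}$, the upper bound follows from Propositions 2(iii) and 3. For smaller $\mu_w$, a one-step estimate suffices. The lower bound is a computation on the sphere.

We always have $c_w\le\sqrt{\lambda/\mu_w}$ and $\varphi^*\le c_w\sqrt{2d}$. Suppose that $\mu_w$ is proportional to $\lambda$, as for the usual weights. In the range of Theorem 1, the speed is then $O(\min(\lambda,\sqrt d)/d)$ on every function. The linear speed-up ends at $\lambda\approx\sqrt d$ whatever the landscape and whatever the step-size adaptation.

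The next theorem needs no relation between $\lambda$ and $d$. It is the combination of Proposition 2(i), (ii) with Proposition 3.

**Theorem 2.** *For all $d$, $\lambda$ and weights as in Section 2, $R_{\rm all}\le c_w\sqrt{2/d}+CL^7/d$. For equal weights,*
$$R_{\rm all}\le c(\mu/\lambda)\sqrt{\frac2d}+C\,\frac{\ln(\lambda d)}d .$$

When $\ln\lambda\ge d$, intermediate recombination thus has speed $O(\ln(\lambda)/d)$ for every $\mu$ and every function. No assumption on the VC-dimension is needed.

## 5 Intermediate Recombination with Very Large Population Sizes

The logarithmic term in Theorem 2 is attained, in a setting where the speed on the sphere stays bounded.

**Theorem 3.** *There are absolute constants $C_1,C$ such that, for $d\ge2$, equal weights and $\lambda=2\mu\ge d^{C_1}$,*
$$\Big|R_{\rm sph}-\frac2{\sqrt{\pi d}}\Big|\le\frac Cd,\qquad \frac{\ln\lambda}{9d}\le R_{\rm all}-R_{\rm sph}\le C\,\frac{\ln\lambda}{d}.$$
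*The lower bound is realized by a Lipschitz function with $\frac23|y|\le f(y)\le2|y|$ whose sublevel sets are Euclidean balls.*

Proof: see the appendix.

**Summary of the proof.** The centres of the sublevel sets wander along a curve as the radius varies. The step-size determines which sublevel set holds the better half of the offspring, and hence towards which centre the parent is pulled. A rule that knows the parent's position relative to the optimum can choose among polynomially many centres.

**Corollary 1.** *For equal weights, $\lambda=\lambda(d)=2\mu$ and $d\to\infty$,*
$$R_{\rm all}/R_{\rm sph}\to1\quad\Longleftrightarrow\quad\ln\lambda=o(\sqrt d).$$
*For each fixed $d\ge2$, the ratio tends to infinity with $\lambda$.*

Indeed, for large $d$, every even $\lambda$ is covered by Theorem 1 or by Theorem 3.

## 6 Conclusion

Over a wide range of population sizes in high dimension, the optimal speed on the sphere is asymptotically the best speed that the isotropic $(\mu/\mu_w,\lambda)$-ES can have on any function. Weights optimized on the sphere therefore also optimize the best case over all functions. For intermediate recombination with $\mu=\lambda/2$, this role of the sphere ends when $\ln\lambda$ reaches the order $\sqrt d$.

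The upper bounds extend to any fixed covariance matrix by a linear change of variables. They do not cover covariance adaptation or negative weights. The exponents in Theorem 1 are not optimized, and we have not determined the threshold for general weights. The function in Theorem 3 depends on $\lambda$, and its step-size rule, like the scale-invariant rule, uses knowledge of the optimum.

## References

[1] Y. Akimoto, A. Auger and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 832:42–67, 2020.

[2] A. Auger and N. Hansen. Reconsidering the progress rate theory for evolution strategies in finite dimensions. In *GECCO 2006*, pages 445–452.

[3] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[4] A. Dembo, T. Cover and J. Thomas. Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 37:1501–1518, 1991.

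[5] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 28:1548–1596, 2018.

[6] H. Fournier and O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica*, 59:387–408, 2011.

[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Lecture Notes in Math.* 1317, pages 84–106, 1988.

[8] M. Jebalia and A. Auger. Log-linear convergence of the scale-invariant $(\mu/\mu_w,\lambda)$-ES and optimal $\mu$ for intermediate recombination for large population sizes. INRIA Research Report 7275, 2010.

[9] M. Jebalia, A. Auger and P. Liardet. Log-linear convergence and optimal bounds for the (1+1)-ES. In *EA'07*, LNCS 4926, pages 207–218, 2008.

[10] L. Meunier, I. Legheraba, Y. Chevaleyre and O. Teytaud. Asymptotic convergence rates for averaging strategies. In *FOGA 2021*.

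[11] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[12] A. Omeradzic and H.-G. Beyer. Mutation strength adaptation of the $(\mu/\mu_I,\lambda)$-ES for large population sizes on the sphere function. arXiv:2408.09761, 2024.

[13] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.

[14] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10:157–164, 1963.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600, 1996.

[16] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *PPSN IX*, 2006.

[17] C. Touré, A. Auger and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847, 2021.

## Appendix

### Classical Tools and Preliminary Results

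We use the following known facts.

**(F1)** We have $D(\xi)=D(\xi-E\xi)+|E\xi|^2/(2a^2)$, and similarly for other variances. If $Z$ has density at most $e^k$ with respect to the law of $N$, it follows that $|EZ|\le\sqrt{2k}$ and $\mathrm{KL}(Z-EZ\,\|\,N)\le k$.

**(F2)** (Shannon–Stam [4].) If the $Z_i$ are independent and centred with $\mathrm{KL}(Z_i\|N)\le k$, then $D(\sum_iw_iZ_i)\le k$.

**(F3)** (Talagrand [15].) There is a coupling with $\|\xi-aG\|_2\le a\sqrt{2D(\xi)}$.

**(F4)** Let $X,Y$ be square-integrable and independent of $G$, and write $X^{(t)}=X+\sqrt t\,G$. Then $J(X^{(t)})=\|E[G\mid X^{(t)}]\|_2^2/t\le d/t$. This quantity is non-increasing in $t$ and equals $2\frac{d}{dt}h(X^{(t)})$ [4]. The HWI inequality [13] gives
$$|h(X^{(t)})-h(Y^{(t)})|\le\sqrt{d/t}\,\|X-Y\|_2 .$$

**(F5)** (Gordon [7].) Let $\mathcal V\subset\mathbb R^\lambda$ consist of vectors of norm $a$ and have Gaussian width $c$. The minimum and maximum of $|\sum_iv_iN^i|$ over $v\in\mathcal V$ have expectations within $c$ of $aE|N|$. Both are $a$-Lipschitz functions of $(N^i)$. We apply this to the permutations of $(w_i)$, whose width is $c_w$.

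**Further definitions.** Let $F_{x,\sigma}$ be the distribution function of $f(x+\sigma N)$. The quantile $U=F_{x,\sigma}(f(x+\sigma N))$ is uniform on $[0,1]$. Conditioning on one offspring gives
$$b(x,\sigma)=E[\omega(U)N],\qquad \omega(u)=\lambda\sum_iw_i\binom{\lambda-1}{i-1}u^{i-1}(1-u)^{\lambda-i}.$$
We also define
$$\Delta(x,\sigma)=E[\omega(U)(d-|N|^2)].$$
We omit $\sigma$ when it equals $1$. Statements valid for all $f$ transfer to other step-sizes by rescaling $f$.

The function $\omega$ is a non-increasing probability density, with $\omega\le\lambda$, $|\omega'|\le\lambda^2$ and $\omega(1)=0$. Hence $\pi(dp)=-p\,\omega'(p)\,dp$ is a probability measure and
$$\omega(u)=\int p^{-1}\mathbb 1_{u\le p}\,\pi(dp).$$
By (F1), both $|b|$ and $c_w$ are at most $\sqrt{2\ln\lambda}$.

We also have $c_w\ge1/\sqrt\pi$. Indeed, $c_w$ is a convex combination of the expected means of the $k$ largest of $\lambda$ normal variables, for $k\le\lambda/2$. Each such mean dominates the mean of the maxima of $k$ disjoint pairs.

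Three elementary estimates will recur. First, if $|Z|\le\lambda$, Hölder's inequality with exponent $L$ gives
$$|E[ZN]|\le C\sqrt L\,(E|Z|)^{1-1/L},\qquad |E[Z(d-|N|^2)]|\le CL\sqrt d\,(E|Z|)^{1-1/L}.\tag{3}$$
Note that $\epsilon^{1-1/L}=O(\epsilon)$ when $\epsilon\ge e^{-O(L)}$.

Second, let $S_p=\{F_x\circ f\le p\}$ and $Y\sim\mathcal N(x',\sigma^2I_d)$. Sublevel sets of $f$ are nested, so for any $\ell>0$,
$$E\big|\omega(F_{x',\sigma}(f(Y)))-\omega(F_x(f(Y)))\big|\le\int_{e^{-\ell}}^1\Big|\frac{P(Y\in S_p)}p-1\Big|\,\pi(dp)+\lambda^2e^{-\ell}.\tag{4}$$

Third, for equal weights and $p=\mu/\lambda$ we have $\omega\le1/p$. Therefore
$$\int_0^1\big|\omega-p^{-1}\mathbb 1_{[0,p]}\big|=2\int_p^1\omega=\frac2\mu E\big(\mu-\mathrm{Bin}(\lambda,p)\big)_+\le\mu^{-1/2}.\tag{5}$$

**Lemma 1.** *Let $\chi\le e^k$, with $k\ge2$, be a non-increasing probability density on $[0,1]$. Put $c_\chi=\int_0^1\chi(u)\Phi^{-1}(1-u)\,du$, where $\Phi$ is the normal distribution function. For a unit vector $v$ and $\alpha^2+\beta^2=1$, let*
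$$Z=\alpha\langle N,v\rangle+\beta\,(d-|N|^2)/\sqrt{2d}.$$
*Every uniform variable $U$ coupled with $N$ satisfies $E[\chi(U)Z]\le c_\chi+Ck/\sqrt d$. If $U$ is a decreasing function of $Z$, then also $E[\chi(U)Z]\ge c_\chi-Ck/\sqrt d$.*

*Proof.* Realize the component of $N$ orthogonal to $v$ as the endpoint $B_1$ of a Brownian motion. By Itô's formula, $|B_1|^2-(d-1)=2\int_0^1|B_t|\,dW_t$, where $W$ is a real Brownian motion independent of $\langle N,v\rangle$.

We have $\||B_t|-\sqrt{dt}\|_k\le C\sqrt k$. The Burkholder–Davis–Gundy inequality, whose constant is $O(\sqrt k)$, then shows that $(|N|^2-d)/\sqrt{2d}$ is within $Ck/\sqrt d$ in $L^k$ of $\int_0^1\sqrt{2t}\,dW_t$. So there is a standard normal variable $Z_0$ with $\|Z-Z_0\|_k\le Ck/\sqrt d$.

Since $\|\chi(U)\|_{k/(k-1)}\le e$, replacing $Z$ by $Z_0$ changes $E[\chi(U)Z]$ by at most $Ck/\sqrt d$. By the rearrangement inequality, for either variable the expectation is largest when $U$ is a decreasing function of it. For $Z_0$ this maximum is $c_\chi$. □

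Taking $\chi=\omega$ and optimizing over $v,\alpha,\beta$ gives
$$|b(x,\sigma)|^2+\frac{\Delta(x,\sigma)^2}{2d}\le\Big(c_w+\frac{CL}{\sqrt d}\Big)^2.\tag{6}$$

Next let $Z$ have covariance $\Sigma$ and density at most $1/p$ with respect to the law of $N$. Gaussians maximize entropy for a given covariance, so $2\ln(1/p)\ge E|Z|^2-d-\ln\det\Sigma$. The quantity $d-E|Z|^2$ is largest when $Z$ is $N$ conditioned on a centred ball of mass $p$. Lemma 1 therefore gives
$$-\ln\det\Sigma\le c(p)\sqrt{2d}+C\ln(e/p).\tag{7}$$

**Lemma 2.** *For $\sigma\in[1,2]$, the first and second derivatives of $b(x,\sigma)$ are bounded by $e^{CL}$. Moreover,*
$$\|\nabla b(x)\|_{HS}\le CL,\qquad|\operatorname{div}b(x)+\Delta(x)|\le CL.$$

*Proof.* Write $b$ as an integral over the offspring $y$. The parameters $(x,\sigma)$ enter only through the Gaussian density, the factor $(y-x)/\sigma$ and the Gaussian integral $F_{x,\sigma}$. Differentiation under the integral gives the first claim, and
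$$\nabla b=E[\omega(U)(NN^T-I_d)]+E[N\,H(U)^T],\qquad H(u)=\omega'(u)\,E[N\mathbb 1_{U\le u}].$$

The first matrix has trace $-\Delta$. For symmetric $A$ with $\|A\|_{HS}=1$ we have $\|N^TAN-\operatorname{tr}A\|_L\le CL$. By Hölder's inequality, the first matrix thus has Hilbert–Schmidt norm at most $CL$.

It remains to bound the nuclear norm of the second matrix by $CL$. By (F1),
$$E|H(U)|\le\int\sqrt{2\ln(1/p)}\,\pi(dp)\le C\sqrt L.$$
The function $H$ is $\frac12$-Hölder with constant $e^{CL}$. Split $[0,1]$ into $e^{O(L)}$ equal cells on each of which it varies by at most $1/d$. Replacing $H$ by its cell averages changes the matrix by at most $1$ in nuclear norm. We may then replace $N$ by its conditional mean given the cell of $U$, which has norm at most $C\sqrt L$ by (F1). □

**Lemma 3.** *Let $0\le g\le e^\ell$, with $\ell\ge2$ and $Eg(N)=1$, and put $u(v)=Eg(v+N)$.*

*(a) For $0<\delta<1$ and independent $G,N$,*
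$$E\big|E[g(\sqrt\delta\,G+\sqrt{1-\delta}\,N)\mid G]-1\big|\le C\sqrt{\delta\ell}.$$

*(b) Let $\kappa\ge8\ell^2R^4$. Suppose the random vector $v$ satisfies $|v|\le2R$ and $Ee^{\langle v,y\rangle}\le e^{R^2|y|^2/(2\kappa)}$ for all $y$. Then*
$$E|u(v)-1|+E|\nabla u(v)-\nabla u(0)|\le C\ell R\kappa^{-1/4}.$$

*Proof.* The tensors $A_k=\nabla^ku(0)$ are the Hermite coefficients of $g$. Gaussian hypercontractivity [11] states that $\sum_k\theta^k\|A_k\|_{HS}^2/k!\le\|g(N)\|_{1+\theta}^2$ for $0\le\theta\le1$. Hence
$$\sum_{k\ge0}(2/\ell)^k\|A_k\|_{HS}^2/k!\le e^4.\tag{8}$$

The variable in (a) has second moment $\sum_{k\ge1}\delta^k\|A_k\|_{HS}^2/k!$. This is at most $e^4\delta\ell$ if $\delta\ell\le1$. If $\delta\ell>1$, the trivial bound $2$ suffices.

For (b), let $\Psi(v)=(\ell^{k/2}v^{\otimes k}/\sqrt{k!})_{k\ge1}$. The Taylor series of $u$ and $\nabla u$ give
$$\big(u(v)-1,\ \nabla u(v)-\nabla u(0)\big)=\mathcal A\Psi(v)$$
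for a linear map $\mathcal A$. By (8),
$$\|\mathcal A\|_{HS}^2=\sum_{k\ge1}\ell^{-k}\big(\|A_k\|_{HS}^2+\|A_{k+1}\|_{HS}^2\big)/k!\le e^4(1+\ell).$$
Let $v'$ be an independent copy of $v$. The hypothesis implies $Ev=0$, so $Ee^{\ell\langle v,v'\rangle}\ge1$. Consequently,
$$\|E[\Psi(v)\otimes\Psi(v)]\|_{HS}^2=E\big(e^{\ell\langle v,v'\rangle}-1\big)^2\le Ee^{2\ell\langle v,v'\rangle}-1\le e^{8\ell^2R^4/\kappa}-1.$$
Thus $E|\mathcal A\Psi(v)|^2\le\|\mathcal A\|_{HS}^2\,\|E[\Psi\otimes\Psi]\|_{HS}\le C\ell^2R^2\kappa^{-1/2}$. □

The next lemma compensates for the lack of injectivity of $x\mapsto x+b(x)$. Its use of a tilt to make a measure flat in every direction is in the spirit of Eldan's decompositions [5].

**Lemma 4.** *Fix an absolute constant $k$, and let $e^{-kL}\le R\le2\sqrt L$. The image under $b$ of any ball of radius $R$ is covered by $e^{CL^6}$ balls of radius $R/4$.*

*Proof.* **Step 1: Stability.** We find $\kappa=O(L^6)$ such that, for every $x$ and every $v$ as in Lemma 3(b),
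$$E|b(x+v)-b(x)|\le R/32.\tag{9}$$
Take $g=\omega(F_x(f(x+\cdot)))$ and the corresponding $u$. Then
$$b(x+v)-b(x)=\nabla u(v)-\nabla u(0)+E[ZN\mid v],$$
where $Z=\omega(F_{x+v}(f(Y)))-\omega(F_x(f(Y)))$ and $Y=x+v+N$. Apply (4), and then Lemma 3(b) to each function $p^{-1}\mathbb 1_{S_p}(x+\cdot)$. This gives
$$E|Z|\le C\ell R\kappa^{-1/4}+\lambda^2e^{-\ell}.$$

Put $\epsilon=R/(C'\sqrt L)$. Choose $\ell\ge L$ with $\ell=O(L)$ so that the second term is at most $\epsilon/2$. Then choose $\kappa\ge8\ell^2R^4$ with $\kappa=O(L^6)$ so that the first term is at most $\epsilon/2$. By Lemma 3(b), (3) and Jensen's inequality, the left side of (9) is at most $\epsilon+C\sqrt L\,\epsilon^{1-1/L}$. This proves (9) when the constant $C'$ is large.

**Step 2: Packing.** Let $x_1,\dots,x_m\in\mathcal B(x_0,R)$ have images under $b$ at mutual distances greater than $R/4$. The function
$$\Theta(x)=\sum_i\exp\big(-\kappa|x_i-x|^2/(2R^2)\big)$$
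attains its global maximum at some $\bar x\in\mathcal B(x_0,R)$. Let $v$ equal $x_i-\bar x$ with probability proportional to the $i$-th term of $\Theta(\bar x)$. The inequality $\Theta(\bar x+R^2y/\kappa)\le\Theta(\bar x)$ says exactly that $Ee^{\langle v,y\rangle}\le e^{R^2|y|^2/(2\kappa)}$. So (9) applies at $\bar x$.

Since $\Theta(\bar x)\ge\Theta(x_0)\ge me^{-\kappa/2}$, every atom of $v$ has mass at most $e^{\kappa/2}/m$. Suppose $m\ge2e^{\kappa/2}$. Two independent copies $v,v'$ then differ with probability at least $1/2$, so
$$E|b(\bar x+v)-b(\bar x+v')|\ge R/8.$$
This contradicts (9). Hence $m<2e^{\kappa/2}$, and a maximal separated family provides the cover. □

Let $T(x)=x+b(x)$ and $T_p(x)=x+E[N\mid U\le p]$.

**Lemma 5.** *There is $r=e^{-O(L)}$, with $r\le a/2$, such that the following hold for every $z$. Here $v_r$ is the volume of $\mathcal B(0,r)$.*

*(a) $\displaystyle\int_{|T(x)-z|\le r}e^{-\Delta(x)}\,dx\le e^{CL^7}v_r$.*

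*(b) For $1/\lambda\le p\le1/2$, $\ \operatorname{vol}\{x:|T_p(x)-z|\le r\}\le\exp\big(c(p)\sqrt{2d}+CL\big)\,v_r$.*

*Proof.* By Lemma 2, we can choose $r$ so that on every ball of radius $4r$, the map $T$ is within $r/d$ of its linearization at the centre and $\operatorname{div}b$ varies by at most $1$. Both sets in the statement lie in $\mathcal B(z,2\sqrt L)$.

(a) Points of the domain of integration satisfy $|x-(z-b(x))|\le r$. By Lemma 4, the part of this domain in a ball of radius $R\in[4r,2\sqrt L]$ is covered by $e^{CL^6}$ balls of radius $R/4+r\le R/2$. After $O(L)$ halvings, the domain is covered by $e^{CL^7}$ balls of radius $4r$.

Consider one such ball, with centre $x_0$, and put $A=I_d+\nabla b(x_0)$. The points $x_0+y$ of the domain in this ball satisfy
$$|Ay+T(x_0)-z|^2+|y|^2/d^2\le r^2(1+C/d).$$
Their volume is therefore at most $Cv_r\det(A^TA+d^{-2}I_d)^{-1/2}$.

The matrix $A^TA-I_d$ has trace at least $2\operatorname{div}b(x_0)$ and Hilbert–Schmidt norm at most $CL^2$. Apply to its eigenvalues the inequality
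$$\ln(1+t+d^{-2})\ge t-8Lt^2\qquad(t\ge-1).$$
The volume is then at most $v_r\exp(-\operatorname{div}b(x_0)+CL^5)$. On the ball, $-\Delta(x)\le\operatorname{div}b(x_0)+CL$ by Lemma 2. Summing over the balls proves (a).

(b) Write $\gamma_x=\mathcal N(x,I_d)$. Choose sublevel sets $S^0\subset\dots\subset S^n$ of $f$ with $\gamma_z(S^j)=j/n$. For $|x-z|\le2\sqrt L$, the Cauchy–Schwarz inequality gives $\gamma_x(S^j\setminus S^{j-1})\le e^{2L}n^{-1/2}$.

Put $T^j(x)=E[x+N\mid x+N\in S^j]$. For the first $j$ with $\gamma_x(S^j)\ge p$, estimate (3) gives $|T^j(x)-T_p(x)|\le r/d$, provided $n=e^{O(L)}$ is large enough. The set in (b) is therefore contained in the union over $j$ of
$$\{x:\ \gamma_x(S^j)\ge p,\ |T^j(x)-z|\le r(1+1/d)\}.$$
The map $T^j$ is the gradient of the strictly convex function $\ln\int_{S^j}e^{\langle x,y\rangle-|y|^2/2}\,dy$. It is thus injective, and its Jacobian is the covariance of $N$ given $x+N\in S^j$. The change of variables formula and (7) complete the proof. □

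**Lemma 6.** *Let $Y,\xi$ be square-integrable with $h(Y)>-\infty$ and $D(\xi\mid Y)\le D_0$. Put $X'=Y+\xi$. For $t\ge a^2$,*
$$h(X')\ge h(Y)-D_0+\tfrac12\Big(a\sqrt{J(X'^{(t)})}-2\sqrt{D_0}\Big)_+^2 .$$

*Proof.* The identity $h(Y,\xi)=h(X',\xi)$ gives
$$h(X')-h(Y)=D(\xi\mid X')-D(\xi\mid Y).$$
Let $Z=X'+\sqrt t\,G$. By (F1) and Jensen's inequality, $D(\xi\mid X')\ge\|E[\xi\mid Z]\|_2^2/(2a^2)$.

Set $\eta=\xi/a^2-G/\sqrt t$. If $\xi$ were $\mathcal N(0,a^2I_d)$ and independent of $Y$, then $\eta$ would be independent of $Z$ and centred Gaussian, with coordinate variance at most $2/a^2$. The true law of $(Y,\xi,G)$ has relative entropy at most $D_0$ with respect to this reference law. Data processing, the chain rule and (F1) give $\|E[\eta\mid Z]\|_2\le2\sqrt{D_0}/a$. By (F4),
$$\|E[\xi\mid Z]\|_2/a\ge a\sqrt{J(Z)}-2\sqrt{D_0}.\qquad\square$$

### Proof of Proposition 1

Let $U_1,\dots,U_\lambda$ be the quantiles of the offspring, and put $k_0=\lceil3\log_2\lambda\rceil$. Let $k^*$ be the first $k\ge k_0$ for which the quantiles lie in distinct dyadic cells of length $2^{-k}$. Then $P(k^*>k)\le\lambda^22^{-k}$ for $k\ge k_0$.

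Let $m_k(u)$ be the mean of $N$ given that $U$ lies in the level-$k$ cell of $u$. By (F1), $|m_k|\le\sqrt{2k}$. Put $M_k=\sum_iw_im_k(U_{i:\lambda})$.

Conditionally on $k^*$ and on the cell of each offspring at that level, the ranking is fixed. The offspring are then independent, with densities at most $2^{k^*}$ with respect to their original law. By (F1), (F2) and convexity of relative entropy,
$$D(M-b)\le Ek^*+\frac{E|M_{k^*}-b|^2}{2a^2}.$$
Here $Ek^*\le CL$ and $b=EM_{k^*}$. Moreover,
$$E|M_{k^*}-M_{k_0}|^2\le8E[k^*\mathbb 1_{k^*>k_0}]\le CL/\lambda\le CLa^2 .$$

It remains to bound the total variance of $M_{k_0}$. Deleting the sample of rank $j$ and re-ranking the others changes $M_{k_0}$ by at most
$$\Big(w_j+\sum_{i>j}(w_{i-1}-w_i)\Big)\sqrt{2k_0}\le2w_j\sqrt{2k_0}.$$
By the Efron–Stein inequality, the total variance is at most $8k_0a^2$. □

### Proof of Proposition 2

By scaling, take $\sigma=1$. Put $X'=T(X)+\xi$. Let $\zeta$ be independent of $(X,\xi)$ and uniform on $\mathcal B(0,r)$, with $r$ from Lemma 5.

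**Proof of (i).** Put $Y=T(X)+\zeta$, so that
$$h(X)+\ln v_r=h(Y)+h(X\mid Y).$$
Gibbs' inequality and Lemma 5(a) give $h(X\mid Y)\le E\Delta(X)+CL^7+\ln v_r$. Also $X'=Y+(\xi-\zeta)$, and by (F1),
$$D(\xi-\zeta\mid Y)\le D(\xi-\zeta\mid X,\zeta)\le CL.$$
Lemma 6 with $t=a$ yields
$$h(X)-h(X')\le E\Delta(X)+CL^7-\tfrac12\Big(a\sqrt{J(X'^{(a)})}-C\sqrt L\Big)_+^2 .\tag{10}$$
Drop the last term and use (6).

**Proof of (ii).** Put $p=\mu/\lambda$ and $Y=T_p(X)+\zeta$. By (3) and (5), $|T-T_p|\le Ca\sqrt L$. Hence $D(X'-Y\mid Y)\le CL$. Repeat the argument for (i) with Lemma 5(b).

**Proof of (iii).** Put $\delta=3a\le1/2$, $\tau=\sqrt{1-\delta}$ and $s^2=J(X^{(\delta)})$.

**Step 1: Loss due to the drift.** Write an offspring as $X+N=X^{(\delta)}+\tau N'$, where $N=\sqrt\delta\,G+\tau N'$. Let $U$ be its quantile for the parameters $(X,1)$, and $U'$ its quantile for $(X^{(\delta)},\tau)$.

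By (4) and Lemma 3(a) with $\ell=3L$, we have $E|\omega(U)-\omega(U')|\le C\sqrt{\delta L}$. Then (3) gives
$$E\Delta(X)\le E[\omega(U')(d-|N|^2)]+CL^{3/2}\sqrt{\delta d}.$$
Put $\bar\Delta=E\Delta(X^{(\delta)},\tau)$ and $\beta=\|b(X^{(\delta)},\tau)\|_2$. Since $E[\omega(U')\mid X,G]=1$, expanding $|N|^2$ gives
$$E[\omega(U')(d-|N|^2)]=\tau^2\bar\Delta-2\tau\sqrt\delta\,E\langle G,b(X^{(\delta)},\tau)\rangle\le\bar\Delta_++C\sqrt{L\delta d}.$$

Integration by parts gives $|E\operatorname{div}b(X^{(\delta)},\tau)|\le s\beta$. By Lemma 2, $\bar\Delta\le s\beta+CL$. By (6) and Jensen's inequality, $\beta^2+\bar\Delta^2/(2d)\le(c_w+CL/\sqrt d)^2$. Therefore
$$(\bar\Delta-CL)_+^2\Big(\frac1{s^2}+\frac1{2d}\Big)\le\Big(c_w+\frac{CL}{\sqrt d}\Big)^2 .$$
Since $\psi(s)=(s^{-2}+(2d)^{-1})^{-1/2}\le\sqrt{2d}$, we obtain
$$E\Delta(X)\le c_w\psi(s)+CL+CL^{3/2}\sqrt{ad}.\tag{11}$$

**Step 2: Gain due to the noise.** Apply (F3) conditionally on $X$. There is a standard Gaussian $G_0$, independent of $X$, with $\|X'-(X+aG_0)\|_2\le C\sqrt L$. By (F4),
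$$\begin{aligned}\tfrac a2J(X'^{(a)})&\ge h(X'^{(2a)})-h(X'^{(a)})\\&\ge h(X^{(2a+a^2)})-h(X^{(a+a^2)})-C\sqrt{Ld/a}\\&\ge\tfrac a2s^2-C\sqrt{Ld/a}.\end{aligned}$$
Thus $a^2J(X'^{(a)})\ge a^2s^2-C\sqrt{Lad}$.

**Step 3: Combination.** Put $\eta=d^{-1/4}/2$, and use $(x-y)_+^2\ge(1-\eta)x^2-y^2/\eta$ for $x,y\ge0$. From (10), (11) and Step 2,
$$h(X)-h(X')\le c_w\psi(s)-(1-\eta)\frac{a^2s^2}2+C\big(L^7+Ld^{1/4}+L^{3/2}\sqrt{ad}\big).$$
With $t=(1-\eta)s$ we have $\psi(s)\le\psi(t)/(1-\eta)$. So the first two terms sum to at most $\varphi^*/(1-\eta)$. Since $\varphi^*\le2\sqrt{Ld}$, this is at most $\varphi^*+CLd^{1/4}$. □

### Proof of Proposition 3

By translation, take $x^*=0$. The law of $M$ is at most $\lambda!$ times $\mathcal N(0,a^2I_d)$. In particular, $X_k\ne0$ almost surely for $k\ge1$. Projection on a plane containing $x$ gives $E|x+tG|^{-1}\le C/\max(|x|,t)$. Hence, with $\Lambda=C\lambda^2$,
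$$E\Big[\frac{\max(|X_k|,\sigma_k)}{|X_{k+1}|}\,\Big|\,\mathcal F_k\Big]\le e^{\Lambda}.\tag{12}$$
The negative parts of the increments of $\ln|X_k|$ therefore have uniform exponential tails, and conditional $L^2$ norms at most $C\Lambda$.

**Lemma 7.** *Fix $n\ge1$, $A>0$ and $\rho\ge0$. Suppose there is a measurable choice $m=m(\sigma_0)\in\{1,n\}$ such that*
$$E\min(\ln|X_m|,A)\ge-\rho m$$
*for all $f$, all rules and all deterministic $(X_0,\sigma_0)$ with $|X_0|=1$. Then $R_{\rm all}\le\rho$.*

*Proof.* Cut a run into successive blocks, the block starting at time $k\ge1$ having length $m(\sigma_k/|X_k|)$. After conditioning and rescaling, the hypothesis applies to each block. By (12), the block increments of $\ln|X_k|$, truncated above at $A$, have bounded second moments. The martingale strong law gives $\liminf\frac1k\ln|X_k|\ge-\rho$ along the block endpoints. By (12) and the Borel–Cantelli lemma, the decrease inside a block starting at time $k$ is almost surely $o(k)$. □

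We verify the hypothesis with $n=\lceil d\Lambda\rceil$, $A=4nd\Lambda^2$ and $\rho=(K+CL)/d$. Let $Q=e^{O(L)}$ be a sufficiently large integer. We will use the bound $E|M|^2\le\lambda d$.

If $\sigma_0\le1/Q$, then $P(|X_1-X_0|>1/(2d))\le4\lambda d^3/Q^2$. Together with (12), this gives $E(\ln|X_1|)_-\le2/d$, and we take $m=1$. From now on, $\sigma_0>1/Q$ and $m=n$.

**Step 1: Rules with $\sigma_k\le e^A$ for all $k$.** Consider the values $\epsilon=e^{-n\Lambda}Q^{-2j}$ for $1\le j\le Q^2$. The intervals $[\epsilon/Q,\epsilon Q)$ are disjoint. We can thus fix one such $\epsilon$ for which the expected number of $k<n$ with $\sigma_k\in[\epsilon/Q,\epsilon Q)$ is at most $n/Q^2$. Put $Y_k=X_k+\epsilon G$, with a single $G$ independent of the run.

Give iteration $k$ a label $I_k$ as follows:

- *small*, if $\sigma_k<\epsilon/Q$;
- *medium*, if $\epsilon/Q\le\sigma_k<\epsilon Q$;
- otherwise, the largest integer power $\hat\sigma$ of $1+1/Q$ with $\hat\sigma\le\sigma_k$.

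There are $e^{O(L)}$ possible labels. Therefore
$$h(Y_{k+1})\ge h(Y_{k+1}\mid I_k),\qquad h(Y_k\mid I_k)\ge h(Y_k)-CL.$$

Conditionally on a small or a medium label, (F4) bounds the entropy loss by $1$ or by $Q^2$ respectively. Medium labels thus cost at most $n$ in total.

Conditionally on a label $\hat\sigma$, we have $Y_{k+1}=Y_k+\hat\sigma b(Y_k,\hat\sigma)+\hat\sigma\xi$, where $t=\sigma_k/\hat\sigma\in[1,1+1/Q]$ and
$$\xi=t\big(M-b(X_k,\sigma_k)\big)+\big[t\,b(X_k,\sigma_k)-b(Y_k,\hat\sigma)\big].$$
By Lemma 2, the square bracket has norm at most $e^{CL}(1+|G|)/Q$, with $C$ independent of $Q$. Multiplying $M-b$ by $t$ increases $D$ by at most $(t^2-1)\lambda d/(2a^2)$. For $Q$ large, Proposition 1 and (F1) give, under this conditioning,
$$D(\xi\mid Y_k)\le D(\xi\mid\mathcal F_k,G)\le C_0L+1.$$
So the conditional entropy loss is at most $K$.

The density bound on $M$ gives $h(Y_1)\ge h(X_1)\ge d\ln(a/Q)-\ln\lambda!\ge-CnL$. Summing over the iterations,
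$$h(Y_n)\ge-n(K+CL).$$

In polar coordinates, $h(Y_n)\le dE\ln|Y_n|+h(\ln|Y_n|)+C$. We have $E|Y_n|\le e^{A+CL}$ and $E|Y_n|^{-1}\le C/\epsilon$. Hence $E\big|\ln|Y_n|\big|\le e^{CL}$, and so $h(\ln|Y_n|)\le CL$. By Jensen's inequality and (12),
$$E\ln|Y_n|\le E\ln|X_n|+\ln\big(1+\epsilon\sqrt d\,e^{n\Lambda}\big)\le E\ln|X_n|+L.$$
Finally, $E(\ln|X_n|-A)_+\le\ln(1+e^{-A}E|X_n|)\le CL$. Since $n\ge d$, these estimates give
$$E\min(\ln|X_n|,A)\ge-n(K+CL)/d.\tag{13}$$

**Step 2: Arbitrary rules.** Let $\mathcal H$ be the event that $\sigma_k>e^A$ for some $k<n$. Apply (12) from the first such time, and also from time $0$. This gives
$$E[(A-\ln|X_n|)_+\mathbb 1_{\mathcal H}]\le2n\Lambda P(\mathcal H),\qquad E(\ln|X_n|)_-\le2n\Lambda .$$
If $P(\mathcal H)\ge1/(d\Lambda)$, then $E\min(\ln|X_n|,A)\ge AP(\mathcal H)-4n\Lambda\ge0$.

Otherwise, let $\tilde X$ be the run that uses step-size $1$ from the first such time onwards. Step 1 applies to $\tilde X$, and
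$$\min(\ln|X_n|,A)\ge\min(\ln|\tilde X_n|,A)-(A-\ln|X_n|)_+\mathbb 1_{\mathcal H}.$$
The last term has expectation at most $2n/d$, so (13) holds again. Lemma 7 concludes the proof. □

### Proof of Theorem 1

We may assume that $d$ is large and $L\le2d^{1/20}$. Taking $s=\min(\mu_w,\sqrt d)/4$ in the definition of $\varphi^*$, and using $c_w\ge1/\sqrt\pi$, gives
$$\varphi^*\ge\min(\mu_w,\sqrt d)/10.\tag{14}$$

**Step 1: Upper bound for $\mu_w>d^{6/13}$.** Here $a\le1/6$ and $\sqrt{ad}\le d^{5/13}$. Propositions 2(iii) and 3 give $dR_{\rm all}\le\varphi^*+CL^{3/2}d^{5/13}$. By (14), $\varphi^*\ge d^{6/13}/10$, and the bound follows.

**Step 2: Upper bound for $\mu_w\le d^{6/13}$.** Let $|X_0|=1$. Let $\Gamma$ be the maximum of $-\sum_iv_i\langle N^i,X_0\rangle$ over the permutations $v$ of the weights. It is $a$-Lipschitz in $(N^i)$ and has mean $c_w$.

Put $\Gamma_0=C\sqrt L$ and $m_0=a\sqrt d-\Gamma_0$. By (F5) and Gaussian concentration, the event
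$$\mathcal E=\{|M|\ge m_0,\ |\Gamma|\le\Gamma_0\}$$
has probability at least $1-e^{-20L}$. On $\mathcal E$,
$$|X_1|^2\ge1+y,\qquad y=\sigma_0^2m_0^2-2\sigma_0\Gamma .$$

If $\sigma_0\ge2\Gamma_0/m_0^2$, then $y\ge0$ on $\mathcal E$. Otherwise $|y|\le CL\mu_w/d\le1/2$ on $\mathcal E$, and we use $\ln(1+y)\ge y-y^2$ together with $Ey\ge-c_w^2/m_0^2$. In both cases the complement of $\mathcal E$ contributes $O(d^{-2})$, by (12) and Cauchy–Schwarz. Lemma 7 with $n=A=1$ gives
$$dR_{\rm all}\le\tfrac12c_w^2\mu_w\big(1+C\sqrt{L\mu_w/d}\big)+CL^2\mu_w^2/d .$$
On the other hand, the choice $s=c_w\mu_w$ gives
$$\varphi^*\ge\tfrac12c_w^2\mu_w\Big(1-\frac{c_w^2\mu_w^2}{2d}\Big)\ge\tfrac12c_w^2\mu_w\big(1-Ld^{-1/13}\big).$$
These two inequalities prove the upper bound.

**Step 3: Lower bound on the sphere.** For $f=|\cdot|$, symmetry gives $b(x)=-\beta(|x|)\,x/|x|$. The matrix $\nabla b$ has the eigenvalue $-\beta/|x|$ on $x^\perp$, and all its eigenvalues are $O(L)$ by Lemma 2. At $x=(d/s)e_1$, the same lemma therefore gives $\Delta=s\beta+O(L)$.

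At this point $U$ is a decreasing function of
$$Z=\alpha\Big(-\langle N,e_1\rangle+\frac s{2d}(d-|N|^2)\Big),\qquad\alpha=\psi(s)/s.$$
We have $E[\omega(U)Z]=\alpha(\beta+s\Delta/(2d))=\beta/\alpha+O(L/\sqrt d)$. Lemma 1 then yields $s\beta\ge(c_w-CL/\sqrt d)\psi(s)$.

By (F5), $\|M\|_2\le a\sqrt d+C\sqrt L$. Using $\ln t\le(t^2-1)/2$, we obtain
$$-dV(s/d)\ge\Big(1-\frac{CL}{\sqrt d}\Big)c_w\psi(s)-\frac{s^2}2\Big(a+C\sqrt{L/d}\Big)^2 .\tag{15}$$

Let $s_*$ attain $\varphi^*$. We have $c_w\psi'(s_*)=a^2s_*$ and $\psi(s_*)\ge s_*\psi'(s_*)$. Hence $a^2s_*^2\le c_w\psi(s_*)\le2\varphi^*$.

Choose $s=\min(s_*,d^{5/8})$. Then $\psi(s)\ge(1-d^{-1/4})\psi(s_*)$. Also $s^2/d\le Cd^{-1/4}\varphi^*$. This last bound follows from $s^2\le2\mu_w\varphi^*$ if $\mu_w\le\sqrt d$, and from (14) otherwise. Substitution in (15) gives
$$dR_{\rm sph}\ge\big(1-C\sqrt L\,d^{-1/8}\big)\varphi^*.\qquad\square$$

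### Proof of Theorem 3

Let $\varrho$ be the median of $|N|$, which is of order $\sqrt d$. Put $\theta=E[\,|N|^2\mid|N|\le\varrho\,]/d\in(0,1)$. Lemma 1 gives $d(1-\theta)=2\sqrt{d/\pi}+O(1)$. Hence
$$\theta\ge1/C,\qquad1-\theta\ge1/(C\sqrt d),\qquad d\ln(1/\theta)=2\sqrt{d/\pi}+O(1).\tag{16}$$

**Step 1: Upper bound on the sphere.** Start from $e_1$ with any step-size $\sigma$. Condition on the quantile $p$ of the offspring of rank $\mu+1$. Its law is $\mathrm{Beta}(\mu+1,\mu)$, which is the measure $\pi(dp)$. Thus $E[1/p]=2$ and $Ec(p)=c_w\le c(1/2)$, the last inequality because $\omega\le2$.

Given $p$, the $\mu$ selected offspring, taken in random order, are independent Gaussian samples conditioned on a centred ball $S$ of mass $p$. For fixed $S$, the map $x\mapsto E[x+\sigma N\mid x+\sigma N\in S]$ has the form $k(|x|)\,x$. Its Jacobian is the conditional covariance of $N$. At $e_1$, this covariance has the eigenvalue $k=k(1)>0$ on $e_1^\perp$, and its remaining eigenvalue is at most $1/p$. By (7),
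$$(d-1)\,E\ln(1/k)\le2\sqrt{d/\pi}+C.$$

Given $p$, we have $X_1=ke_1+\sigma\xi$ with $D(\xi)\le\ln(1/p)$, by (F2). For $q=\max(d-2,1)$, we have $E|e_1+tG|^{-q}\le C$ for all $t$. For $d\ge3$ this follows from superharmonicity, and for $d=2$ it is the estimate preceding (12). Gibbs' inequality gives
$$q\,E[\ln(k/|X_1|)\mid p]\le\ln(C/p).$$
Adding the two estimates yields $dR_{\rm sph}\le2\sqrt{d/\pi}+C$.

**Step 2: Balls with moving centres.** Let $\zeta:[0,\infty)\to\mathbb R^d$ be $\frac12$-Lipschitz with $\zeta(0)=0$. Define $f(y)$ as the unique $r\ge0$ with $|y-\zeta(r)|=r$. This function is $2$-Lipschitz and satisfies $\frac23|y|\le f(y)\le2|y|$. Its sublevel sets are the balls $\mathcal B(\zeta(r),r)$.

Let $1\le|x|<2$ and $|z|\le6$. Suppose that
$$\zeta(r)=-\theta z/(1-\theta)\quad\text{for some }r\in[\lambda^{1/4},2\lambda^{1/4}].$$
We claim that one iteration from $x$ with $\sigma=r/\varrho$ satisfies
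$$E|X_1|\le\theta|x-z|+C\sqrt L\,d^{3/2}\lambda^{-1/4}.\tag{17}$$

Put $v=(x-\zeta(r))/\sigma$ and $u(v)=2P(|v+N|\le\varrho)$. Then $u(0)=1$, $\nabla u(0)=0$ and $\nabla^2u(0)=(\theta-1)I_d$. All second and third directional derivatives of $u$ are bounded by $C$.

The event $\{|v+N|\le\varrho\}$ coincides with $\{U\le u(v)/2\}$. By (5),
$$E\big|\omega(U)-2\cdot\mathbb 1_{|v+N|\le\varrho}\big|\le\mu^{-1/2}+C|v|^2.$$
Using (3) and a Taylor expansion of $\nabla u$, we get
$$|b(x,\sigma)-(\theta-1)v|\le C\sqrt L\,(\mu^{-1/2}+|v|^2).$$

Now $x+\sigma(\theta-1)v=\theta(x-z)$. The step-size $\sigma$ is of order $\lambda^{1/4}/\sqrt d$, and $\sigma|v|\le C\sqrt d$ by (16). Finally, $E|M-b|\le a(\sqrt d+C\sqrt L)$ by Proposition 1 and (F3). Together these prove (17).

Put $\epsilon=\lambda^{-1/(8d)}\ge\lambda^{-1/16}$. For $C_1$ large, the last term of (17) is at most $\theta\epsilon/d$.

The choice $\zeta\equiv0$, $z=0$ is the sphere. There (17) and Jensen's inequality give $dR_{\rm sph}\ge d\ln(1/\theta)-1$. With (16) and Step 1, this proves the first assertion. The upper bound on $R_{\rm all}-R_{\rm sph}$ then follows from Theorem 2.

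**Step 3: Choice of the curve.** By Rogers' theorem [14], a ball in $\mathbb R^d$ is covered by $Cd^{5/2}\epsilon^{-d}$ balls of $\epsilon$ times its radius. For bounded $d$, the volume bound gives the same conclusion. Apply this to the centred balls of radii $(1+1/d)^j$, for $0\le j\le d$. We obtain a set $\mathcal Z\subset\mathcal B(0,6)$ of at most $Cd^{7/2}\lambda^{1/8}$ points, such that every $x$ with $1\le|x|<2$ has some $z\in\mathcal Z$ with
$$|x-z|\le\epsilon(1+1/d)|x|.$$

A closed polygon through $0$ and all the points $-\theta z/(1-\theta)$, for $z\in\mathcal Z$, has length at most $Cd^4\lambda^{1/8}$. For $C_1$ large, this is at most $\lambda^{1/4}/2$. Let $\zeta$ traverse the polygon at constant speed on $[\lambda^{1/4},2\lambda^{1/4}]$, starting and ending at $0$. Extend it by $\zeta(2r)=2\zeta(r)$ and $\zeta(0)=0$. Then $\zeta$ is $\frac12$-Lipschitz and $f(2y)=2f(y)$.

Define the step-size rule as follows. Rescale $X_n$ by a power of $2$ into $\{1\le|x|<2\}$, choose a nearest $z\in\mathcal Z$, and use the corresponding step-size of Step 2, scaled back. By (17),
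$$E\big[\,|X_{n+1}|\,\big|\,\mathcal F_n\big]\le\theta\epsilon(1+2/d)\,|X_n|.$$
Markov's inequality and the Borel–Cantelli lemma give $\limsup\frac1n\ln|X_n|\le\ln(\theta\epsilon(1+2/d))$ almost surely. By (16) and Step 1,
$$dR_{\rm all}\ge d\ln(1/\theta)+\tfrac18\ln\lambda-2\ge dR_{\rm sph}+\tfrac18\ln\lambda-C.$$
For $C_1$ large, the right side is at least $dR_{\rm sph}+\frac19\ln\lambda$. □
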